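# State dimension and the computability of optimal solutions in infinite staircase linear programming

Claude

*Autonomous unpublished manuscript*

We ask whether an algorithm can approximate some optimal solution of a discounted, infinite staircase linear program to any prescribed accuracy. The data are rational and generated by an algorithm, each decision lies in a polytope, the period costs are uniformly bounded, and the reachability condition of Schochetman and Smith holds. If the state linking consecutive periods has dimension one, the answer is yes, whatever ties there may be, although the algorithm depends on the program. In dimension two the answer is no. We construct a time-varying production planning problem with three goods, and a stationary one with fifteen, in which every state is reachable in one period and the optimal value is zero. In neither problem can an algorithm find, for every period, a mix of processes within $\ell_1$-distance $1/2$ of an optimal mix. Both problems are as hard as possible: from such approximations one could compute an optimal solution of every program in the class.

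*Key words:* Infinite horizon optimization, staircase linear program, reachability, tie-breaking, stopping rule, computability, production planning.

## 1. Introduction

This paper concerns the doubly infinite linear program

$$
\begin{aligned}
\text{(P)}\qquad &\text{minimize} && \sum_{j=1}^{\infty}\alpha^{j-1}c_j\cdot y_j\\
&\text{subject to} && B_jy_{j-1}+A_jy_j\ge b_j,\quad j=1,2,\dots,\\
& && y_j\in Y_j,\quad j=1,2,\dots,
\end{aligned}
$$

where the term $B_1y_0$ is absent. The first $N$ decisions affect later constraints only through the *state* $B_{N+1}y_N$. We say that (P) has *state dimension at most $d$* if each set $B_{N+1}Y_N$ has affine dimension at most $d$.

Schochetman and Smith [13] studied such programs, and their nonlinear counterparts, through finite truncations. Under a reachability condition they proved that the solutions optimal to the various terminal states converge, as a set, to the optimal set of (P). For convex programs, a nearest-point tie-breaking rule then selects a sequence converging to one optimal solution. To use this sequence one must know when to stop. Their stopping rule guarantees the required accuracy whenever it is met, but it is shown to be met only under a further hypothesis, such as uniqueness of the optimum. This leaves open the case for which tie-breaking was introduced.

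Cheevaprawatdomrong, Schochetman, Smith and Garcia [2] and Lortz, Dolinskaya, Ghate and Smith [8] later characterized, in their models, when an optimal first decision can be detected from finitely many periods of data. The obstruction they found is ignorance of the future. It does not apply to a planner who knows the entire program, as happens when the data are stationary. Such a planner might hope that some procedure, perhaps designed for the program at hand, approximates an optimal solution with guaranteed accuracy.

We determine the state dimensions for which this hope is justified. Under Assumptions A–C below, the results are as follows.

1. If the state dimension is at most one and reachability holds, then (P) has a computable optimal solution. Uniqueness is not required.
2. This fails in state dimension two. There is a production planning problem with three goods and one-period reachability whose optimal decisions cannot be computed even to a fixed, coarse accuracy.
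3. The same failure occurs for a stationary problem with fifteen goods, whose constraints are specified by two rational matrices and an initial stock.
4. From coarse approximations to the optimal decisions of either problem, one can compute an optimal solution of every program (P) with reachability.

Thus no change of tie-breaking rule or stopping rule can give an algorithm that always terminates with the guarantee of [13]. In the three-good problem the number of processes grows with the period. In the stationary problem it is a fixed finite number, which we do not estimate. We do not claim that fifteen goods are necessary.

Several related results are known. For single-item convex production planning, explicit forecast horizons are available under conditions on the costs [4, 14]. Result 1 needs no such conditions, but its algorithm depends on the program, as it must. Finite linear programs with inexactly given real data can be algorithmically unsolvable [3, 6], whereas our data are exact and every truncation is solvable exactly.

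The closest results in computable analysis concern non-empty compact convex sets whose complements can be enumerated. In finite dimension these always contain computable points (Le Roux and Ziegler [7]). In the Hilbert cube they need not, and finding a point is as hard as finding a path through an infinite binary tree (Neumann [12]). There, however, a constraint may refer to a variable arbitrarily far back. Our main construction obtains the same difficulty when all communication between past and future passes through two real numbers.

The following are in force throughout.

**Assumptions.**

(A) Each $Y_j$ is a rational polytope, and $A_j,B_j,b_j,c_j$ are rational. An algorithm, given $j$, prints these data exactly.

(B) The discount factor $\alpha\in(0,1)$ is rational, and there is an integer $M$ with $|c_j\cdot y|\le M$ for all $j$ and all $y\in Y_j$.

(C) The program (P) is feasible.

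Section 2 fixes notation and collects standard facts. Section 3 shows that reachability makes the optimal value computable. Section 4 treats state dimension one. Section 5 contains the two-dimensional construction and its reduction to stationary form. Section 6 applies these to production planning and proves Results 2–4.

## 2. Mathematical preliminaries

Let $Y=\prod_jY_j$, with the product topology. Write $X$ for the feasible region, $C$ for the objective function, $C^*$ for the optimal value and $X^*$ for the optimal set. Since $X$ is compact and convex and $C$ is continuous and linear, $X^*$ is non-empty, compact and convex.

Put $y|N=(y_1,\dots,y_N)$ and $s_N(y)=B_{N+1}y_N$. Let $C(y;N)$ be the cost of the first $N$ periods. It differs from $C(y)$ by at most
$$r_N=M\alpha^N/(1-\alpha).$$
Let $X(N)\subseteq Y_1\times\dots\times Y_N$ be the polytope defined by the first $N$ constraints, and let $C^*(N)$ be the minimum of $C(\cdot\,;N)$ on it. The sets of feasible and optimal states are
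$$S_0(N)=\{s_N(y):y\in X(N)\},\qquad S^*(N)=\{s_N(y):y\in X^*\}.$$
For $s\in S_0(N)$, let $C^*(N,s)$ and $X^*(N,s)$ be the minimum and the set of minimizers of $C(\cdot\,;N)$ over $\{y\in X(N):s_N(y)=s\}$.

**Definition** (reachability [13]). The program (P) has *reachability* if the following holds for every $x\in X$, every $k$ and every sequence $t(N)\in S_0(N)$. For all sufficiently large $N$ there is $y\in X(N)$ with $s_k(y)=s_k(x)$ and $s_N(y)=t(N)$.

We use the principle of optimality in the following form.

**Lemma 2.1.** *Let $x\in X^*$ and $s=s_N(x)$. Then $x|N\in X^*(N,s)$. Replacing $x|N$ by any element of $X^*(N,s)$ gives an element of $X^*$.*

**Proof.** Replacing $x|N$ by any $y\in X(N)$ with state $s$ preserves feasibility and changes the cost by $C(y;N)-C(x;N)$. □

We also need two facts about finite linear programs.

(F1) Suppose a set is defined from rational linear inequalities by Boolean operations and quantifiers over the reals. Fourier–Motzkin elimination rewrites it as a finite union of sets given by weak or strict rational linear inequalities. Hence one can decide whether it is empty, and find a rational point in it if it is not. This applies in particular to $\{(s,y):y\in X^*(N,s)\}$.

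(F2) The optimal set of a linear program is a Lipschitz function of the right-hand side, in the Hausdorff metric, wherever it is non-empty [9]. In particular, $s\mapsto X^*(N,s)$ is Lipschitz on $S_0(N)$.

A real number is *computable* if an algorithm, given rational $\delta>0$, returns a rational within $\delta$ of it. A point $y\in Y$ is *computable* if an algorithm, given $j$ and $\delta$, returns a rational vector within $\delta$ of $y_j$. An object is *computable from* a sequence if the algorithm is also allowed to read that sequence.

Number the input-free computer programs $1,2,\dots$ in a standard way. For $\sigma=\pm1$, let $E_\sigma$ be the set of $e$ such that program $e$ halts with output $\sigma$. A *separator* is a sequence of signs $\sigma(1),\sigma(2),\dots$ that equals $+1$ on $E_{+1}$ and $-1$ on $E_{-1}$. No separator is computable, since otherwise Kleene's recursion theorem would give a program $e$ with output $-\sigma(e)$.

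## 3. Computing with the finite dimensional approximations

The truncations always give convergent lower bounds on $C^*$. Reachability supplies convergent upper bounds.

**Lemma 3.1.** *If (P) has reachability, then $C^*$ is computable.*

**Proof.** The convex function $C^*(N,\cdot)$ attains its maximum $U(N)$ at a vertex $t(N)$ of the rational polytope $S_0(N)$. Thus $C^*(N)$ and $U(N)$ can be found exactly. By Lemma 2.1,
$$C^*(N)-r_N\le C^*\le U(N)+r_N .$$
The left side tends to $C^*$, because $C^*(N)\to C^*$ [13, Theorem 4.1].

Fix $x\in X^*$ and $k$. For large $N$, reachability gives $y\in X(N)$ with $s_k(y)=s_k(x)$ and $s_N(y)=t(N)$. We may replace $y|k$ by $x|k$. Then
$$U(N)\le C(y;N)\le C(x;k)+r_k\le C^*+2r_k .$$
Since $k$ is arbitrary, the upper bounds also tend to $C^*$. To compute $C^*$, increase $N$ until the two bounds are close enough. □

A *cylinder* is a subset of $Y$ defined by finitely many weak rational linear inequalities in finitely many decisions. It is a *box* if each inequality bounds a single coordinate. A cylinder is *good* if it meets $X^*$.

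**Lemma 3.2** (exclusion test). *If $C^*$ is computable, there is an algorithm which, given a cylinder $\Gamma$, halts if and only if $\Gamma$ is not good.*

**Proof.** Suppose $\Gamma$ involves only the first $k$ decisions. For $N\ge k$, let $m(N)$ be the minimum of $C(\cdot\,;N)$ over the points of $X(N)$ that satisfy the inequalities of $\Gamma$. Put $m(N)=\infty$ if there are none.

If $\Gamma$ is good, then $m(N)\le C^*+r_N$ for all $N\ge k$. Conversely, suppose these inequalities hold, and extend the minimizers to points of $Y$. A subsequence converges to a point of $X\cap\Gamma$ with cost at most $C^*$, so $\Gamma$ is good.

It therefore suffices to search for an $N$ with $m(N)>C^*+r_N$. A true strict inequality of this kind is confirmed by a sufficiently accurate approximation to $C^*$. □

A standard bisection argument (compare [5, 12]) now bounds the difficulty of solving (P).

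**Theorem 3.3.** *If $C^*$ is computable, then an optimal solution of (P) is computable from any separator.*

**Proof.** Visit the coordinates of $Y$ in a computable order in which each occurs infinitely often. Maintain a good box, initially $Y$. At each visit, bisect the current interval for that coordinate, obtaining closed boxes $\Gamma_{+1}$ and $\Gamma_{-1}$. At least one of them is good.

Write a program $e$ that runs the exclusion test on both boxes in parallel, and outputs $\sigma$ if $\Gamma_{-\sigma}$ is excluded. If only one box is good, the program outputs its sign. Hence $\Gamma_{\sigma(e)}$ is good in every case, and we retain it. The boxes shrink to a point, which lies in $X^*$ by compactness. □

## 4. Optimal solutions in state dimension one

In this section the state dimension is at most one. For each $N$ we can find a coordinate that is injective on $B_{N+1}Y_N$, and we identify states with their values in that coordinate. Each $S^*(N)$ is then a compact interval.

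For $N\ge k$, define
$$D(k,N)=\min\bigl\{\|a|k-b|k\|_\infty:\ a,b\in X^*,\ s_N(a)=\min S^*(N),\ s_N(b)=\max S^*(N)\bigr\}$$
and $D(k)=\inf_{N\ge k}D(k,N)$. These numbers measure how far the first $k$ decisions must differ in order to reach the two extreme optimal states.

If $D(k)=0$, a variant of the stopping rule of [13] will work. This case is related to the coalescence conditions of [2, 8]. If $D(k)>0$, we show that some optimal initial decisions can never lead to an extreme state, and that this permits a different algorithm.

**Lemma 4.1.** *If $C^*$ is computable and $D(k)>0$ for some $k$, then (P) has a computable optimal solution.*

**Proof.** For $N\ge k$ the interval $S^*(N)$ has positive length, since otherwise $D(k,N)=0$. Choose $T\ge k$ with $D(k,T)<\frac32D(k)$, and let $a,b$ attain $D(k,T)$. For $x\in X^*$, define $\theta(x)\in[0,1]$ by
$$s_T(x)=(1-\theta(x))s_T(a)+\theta(x)s_T(b).$$
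Let $\tilde x$ be obtained from $x$ by replacing its first $T$ decisions with those of $(1-\theta(x))a+\theta(x)b$. By convexity and Lemma 2.1, $\tilde x\in X^*$. It has the same states as $x$ from period $T$ onward.

Suppose $N\ge T$ and $x,x'\in X^*$ pass through opposite endpoints of $S^*(N)$. Then
$$D(k)\le\|\tilde x|k-\tilde x'|k\|_\infty=|\theta(x)-\theta(x')|\,D(k,T).$$
Hence $|\theta(x)-\theta(x')|>\frac23$, and so $\theta(x)\notin[\frac13,\frac23]$.

Choose a rational $s$ in the middle third of $S^*(T)$ and a rational point $(y_1,\dots,y_T)$ of $X^*(T,s)$. By Lemma 2.1 these decisions begin an optimal solution. We have just shown that

$(*)$ no optimal solution beginning with $y_1,\dots,y_T$ passes through an endpoint of $S^*(N)$ for any $N\ge T$.

We build these finitely many rational numbers into the algorithm, which continues as follows. Suppose rational decisions $y_1,\dots,y_N$ that begin an optimal solution have been found, where $N\ge T$. Let
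$$\Sigma=\{s\in S_0(N+1):\text{ some element of }X^*(N+1,s)\text{ begins with }y_1,\dots,y_N\}.$$
This set is closed by (F2). By (F1) it has finitely many components, which are intervals with rational endpoints that we can compute.

By Lemma 2.1, $\Sigma\cap S^*(N+1)$ is the set of states at $N+1$ of the optimal solutions beginning with $y_1,\dots,y_N$. It is therefore non-empty and convex. By $(*)$ it contains neither endpoint of $S^*(N+1)$. It follows that each component of $\Sigma$ is either contained in $S^*(N+1)$ or disjoint from it, and that exactly one is contained in it.

For each component $I$, run the exclusion test on $\{x:s_{N+1}(x)\in I\}$. Run these tests in parallel until only one component remains. Choose a rational $s$ in that component, and use (F1) to find a rational $y_{N+1}$ with $(y_1,\dots,y_{N+1})\in X^*(N+1,s)$. By Lemma 2.1 these decisions again begin an optimal solution. Since $X^*$ is closed, the infinite sequence produced is optimal. □

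**Theorem 4.2** (state dimension one). *Suppose (P) has state dimension at most one. Then it has a computable optimal solution if and only if $C^*$ is computable. In particular, it has one whenever reachability holds.*

**Proof.** The cost of a computable solution is computable by Assumptions A and B. The last assertion follows from the first and Lemma 3.1. So suppose that $C^*$ is computable.

For a good box $\Gamma$, let $(\mathrm P_\Gamma)$ be obtained by adding the bounds of $\Gamma$ to the sets $Y_j$. This program satisfies our assumptions, has state dimension at most one, and has optimal value $C^*$ and optimal set $X^*\cap\Gamma$. We mark its associated objects with the subscript $\Gamma$. If $D_\Gamma(k)>0$ for some good box $\Gamma$ and some $k$, then Lemma 4.1 applied to $(\mathrm P_\Gamma)$ finishes the proof. We may therefore assume that $D_\Gamma(k)=0$ always.

Given a good box $\Gamma$, an integer $k$ and a rational $\delta>0$, we search for three objects: an integer $N\ge k$, rationals $l<h$, and a rational box $K$ in the space of the first $k$ decisions with sides at most $\delta$. They must satisfy:

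(a) for every $s\in S_{0,\Gamma}(N)\cap[l,h]$, some $y\in X^*_\Gamma(N,s)$ has $y|k\in K$;

(b) no $x\in X^*\cap\Gamma$ has $s_N(x)\le l$ or $s_N(x)\ge h$.

Condition (a) is decidable by (F1). Condition (b), when true, is confirmed by two exclusion tests. If both hold, Lemma 2.1 shows that the box $\{y\in\Gamma:y|k\in K\}$ is good.

To see that the search succeeds, choose $N$ with $D_\Gamma(k,N)<\delta/4$, attained by $a$ and $b$. Every $s\in S^*_\Gamma(N)$ is the state of a convex combination of $a$ and $b$. Hence $X^*_\Gamma(N,s)$ contains a point $y$ with $\|y|k-a|k\|_\infty<\delta/4$. By (F2), the same holds with $\delta/3$ in place of $\delta/4$ for all $s\in S_{0,\Gamma}(N)$ in some rational interval $[l,h]$ whose interior contains $S^*_\Gamma(N)$. Take for $K$ a rational box with sides at most $\delta$ that contains the ball of radius $\delta/3$ about $a|k$.

Start from $\Gamma=Y$ and apply this procedure successively with $k=1,2,\dots$ and $\delta=2^{-k}$. The resulting nested good boxes determine a computable point of $X^*$. □

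**Remark.** Reachability cannot simply be dropped. Let $\rho_j\in[0,1]$ be a computable increasing sequence of rationals with a non-computable limit [15]. Minimize $y_1$ subject to $y_j\in[\rho_j,1]$ for all $j$ and $y_j=y_{j-1}$ for $j\ge2$. The only optimal solution is constantly equal to that limit.

Nor can one algorithm serve all programs with reachability. Let $x_j\in[-1,1]$, and charge $|x_j-x_{j-1}|$ in each period $j\ge2$, using an auxiliary variable. Add the cost $-\sigma x_j$ if program $e$ halts at step $j$ with output $\sigma$. For $e\in E_\sigma$, the optimal $x_1$ is $\sigma$, so a common algorithm would compute a separator. Yet each of these programs has a constant optimal sequence $x_j$. Undecidability across a family is thus a weaker phenomenon than the one we establish next.

## 5. Ties that no algorithm can break

We want the decision of period $e$ to carry a sign that agrees with the output of program $e$, should that program ever halt. Halting may be observed arbitrarily late, when all that remains of the earlier decisions is a point in the plane. Since $m$ lines cut the plane into only $O(m^2)$ regions, that point cannot keep $m$ signs available for independent linear tests.

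We therefore require each decision to predict also the *order* in which programs will be seen to halt. Every test then asks whether a prediction begins with a given word. The sets of predictions passing such tests are nested or disjoint, and so they can be placed on arcs of a parabola.

List $E_{+1}\cup E_{-1}$ in stages. At stage $m$, list the least unlisted $e\le m$, if there is one, whose program halts within $m$ steps with an output $\sigma=\pm1$. Record it as the signed integer $\sigma e$. Let $\tau_m$ be the word recorded through stage $m$, and let $\tau$ be the entire infinite word. Each $\tau_m$ can be computed, and its entries have absolute value at most $m$.

Let $L_m$ be the set of integer words $\ell=(\ell_1,\dots,\ell_m)$ such that $|\ell_1|,\dots,|\ell_m|$ is a permutation of $1,\dots,m$. For $\ell\in L_m$, let $\operatorname{sgn}\ell$ be the sign of its entry $\pm m$. For any word $\omega$, let $\omega^{(m)}$ be the result of deleting all entries of absolute value greater than $m$.

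Define
$$\eta_1=\tfrac1{16},\qquad \eta_{m+1}=\eta_m^{\,m+2},\qquad \varepsilon_m=16m^2\eta_m^2 .$$
Then $\eta_m\le16^{-m}$, and
$$m\eta_m\le\tfrac1{16},\qquad \varepsilon_m\le\tfrac1{16},\qquad 2\eta_m^{-2m}\varepsilon_{m+1}=32(m+1)^2\eta_m^4\le\varepsilon_m. \tag{1}$$
For $\ell\in L_m$, put
$$\xi(\ell)=\sum_{i=1}^m\ell_i\eta_m^{\,i},\qquad p(\ell)=\bigl(\xi(\ell),\xi(\ell)^2\bigr)\in[-1,1]^2.$$
For the empty word, put $p=(0,0)$.

**Lemma 5.1.** *Let $\omega$ be an initial segment, possibly empty, of a word in $L_m$. There is an affine function $\phi$ on $\mathbb R^2$ such that, for $\ell\in L_m$,*

(i) *$0\le\phi(p(\ell))\le\varepsilon_m$ if $\ell$ begins with $\omega$;*

(ii) *$1\le\phi(p(\ell))\le\eta_m^{-2m}$ otherwise.*

**Proof.** Let $\omega$ have length $k$. Write $\eta=\eta_m$ and $c=\sum_{i\le k}\omega_i\eta^i$, and set
$$\phi(u,w)=4\eta^{-2k}(w-2cu+c^2).$$
Then $\phi(p(\ell))=4\eta^{-2k}(\xi(\ell)-c)^2$.

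If $\ell$ begins with $\omega$, then $|\xi(\ell)-c|\le2m\eta^{k+1}$, which gives (i). Otherwise let $i\le k$ be the first position at which the two words differ. Then
$$|\xi(\ell)-c|\ge\eta^i-4m\eta^{i+1}\ge\tfrac12\eta^k .$$
Also $|\xi(\ell)-c|\le4m\eta\le\frac14$. These two bounds give (ii). □

Let $\mu_m$ be a probability vector on $L_m$ for each $m\ge1$. Call the sequence $(\mu_m)$ *balanced* if each $\mu_m$ is supported on words beginning with $\tau_m$, and
$$\sum_{\ell\in L_m}\mu_m(\ell)\,p(\ell)=\sum_{\ell\in L_{m+1}}\mu_{m+1}(\ell)\,p(\ell^{(m)}),\qquad m=1,2,\dots. \tag{2}$$
Consecutive terms are linked by just two scalar equations.

**Theorem 5.2.** *Balanced sequences exist. Every balanced sequence satisfies*
$$\sigma\sum_{\ell\in L_e}\mu_e(\ell)\operatorname{sgn}\ell\ \ge\ \tfrac34\qquad\text{for all }e\in E_\sigma,\ \sigma=\pm1 .$$

**Proof.** Let $\ell[m]\in L_m$ consist of $\tau^{(m)}$, followed by the positive integers up to $m$ that are never listed, in increasing order. This word begins with $\tau_m$, and $\ell[m+1]^{(m)}=\ell[m]$. The unit masses at these words form a balanced sequence.

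Now let $(\mu_m)$ be any balanced sequence, and suppose $\sigma e$ is recorded at stage $N$. Then $N\ge e$. For $m\le N$, let $\beta_m$ be the mass that $\mu_m$ gives to words *not* beginning with $\tau_N^{(m)}$. We claim that $\beta_m\le2\varepsilon_m$.

We have $\beta_N=0$. Let $m<N$, assume the claim for $m+1$, and take $\phi$ from Lemma 5.1 with $\omega=\tau_N^{(m)}$. If $\ell\in L_{m+1}$ begins with $\tau_N^{(m+1)}$, then $\ell^{(m)}$ begins with $\tau_N^{(m)}$. Applying $\phi$ to (2) and using (1), we obtain
$$\beta_m\le\sum_{\ell\in L_m}\mu_m(\ell)\phi(p(\ell))=\sum_{\ell\in L_{m+1}}\mu_{m+1}(\ell)\phi(p(\ell^{(m)}))\le\varepsilon_m+\eta_m^{-2m}\beta_{m+1}\le2\varepsilon_m .$$
This proves the claim by downward induction.

In particular, $\beta_e\le\frac18$. Every word of $L_e$ that begins with $\tau_N^{(e)}$ contains $\sigma e$, and so has sign $\sigma$. The expression in the theorem is therefore at least $1-2\beta_e\ge\frac34$. □

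The constraints just constructed vary with $m$. The next lemma removes this variation, at the price of twelve more state coordinates and a change of time scale.

Let $R_1,R_2,\dots$ be a computable sequence of rational polytopes in $[-1,1]^2\times[-1,1]^2\times[-1,1]$. Call $(v_1,v_2,\dots)$ an *output* of this sequence if there are $x_0=0,x_1,x_2,\dots$ with $(x_{m-1},x_m,v_m)\in R_m$ for all $m$. A *path* of a relation $R$ is a sequence $z^0,z^1,\dots$ with $(z^{j-1},z^j)\in R$ for all $j\ge1$.

**Lemma 5.3** (stationary form). *For each such sequence $(R_m)$ there are rational polytopes $Z\subset\mathbb R^{14}$ and $R\subseteq Z\times Z$, a rational point $z^0\in Z$, a coordinate $v$ with $|v|\le1$ on $Z$, and a computable sequence $1\le t_1<t_2<\cdots$ with the following property. The outputs of $(R_m)$ are exactly the sequences $(v(z^{t_1}),v(z^{t_2}),\dots)$ obtained from paths of $R$ starting at $z^0$.*

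The proof is given in the Appendix.

## 6. An application to production planning

A plant works with $n$ perishable goods and divides each period among finitely many processes. Run for a whole period, a process consumes one unit of material of a given composition and yields one unit of another composition. The yield is available in the next period, and any shortfall must be purchased at unit price.

Let the columns of $F_j$ and $G_j$ be the input and output compositions of the processes in period $j$. These columns, and the initial stock $I_0$, are rational probability vectors in $\mathbb R^n$, and the matrices are computable from $j$. Write $P_j$ for the mix of processes and $q_j$ for the purchases. The problem is

$$
\begin{aligned}
\text{(Q)}\qquad &\text{minimize} && \sum_{j=1}^\infty\alpha^{j-1}\,\mathbf 1\cdot q_j\\
&\text{subject to} && F_jP_j\le G_{j-1}P_{j-1}+q_j,\quad j=1,2,\dots,\\
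& && P_j\ge0,\quad \mathbf 1\cdot P_j=1,\quad q_j\in[0,1]^n,\quad j=1,2,\dots,
\end{aligned}
$$

where $G_0P_0$ stands for $I_0$. It is *stationary* if $F_j$ and $G_j$ do not depend on $j$.

**Lemma 6.1.** *Problem (Q) satisfies Assumptions A–C and has state dimension at most $n-1$. Every feasible state is reachable in one period from every feasible state of the preceding period. A feasible solution has cost zero if and only if $q_j=0$ for all $j$, and in that case its constraints reduce to*
$$F_jP_j=G_{j-1}P_{j-1},\qquad j=1,2,\dots. \tag{3}$$

**Proof.** The period costs lie in $[0,n]$, and the state $G_NP_N$ is a probability vector in $\mathbb R^n$. With $q_j=\mathbf 1$, any mix is feasible in period $j$, whatever came before. This gives feasibility and reachability. When $q_j=0$, both sides of the material constraint have coordinate sum one, so the inequality is an equality. □

An *approximate plan* for (Q) is a sequence of rational vectors $\tilde P_1,\tilde P_2,\dots$ such that, for each $j$, some optimal solution has $\|P_j-\tilde P_j\|_1\le\frac12$. This requirement is weak, since the optimal solution may depend on $j$ and the accuracy is fixed.

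**Theorem 6.2** (no computable optimal solution). *There are*

(i) *an instance of (Q) with three goods, and hence state dimension at most two, and*

(ii) *a stationary instance of (Q) with fifteen goods,*

*each having the following properties for every discount factor. The optimal value is zero, and a separator is computable from any approximate plan. Consequently no approximate plan, and no optimal solution, is computable.*

**Proof.** Given a bounded subset of $\mathbb R^d$, choose a rational $\kappa>0$ so small that the injective affine map
$$J(z)=\tfrac1{d+1}\mathbf 1+\kappa\Bigl(z_1,\dots,z_d,-\sum_iz_i\Bigr)$$
carries it into the probability vectors of $\mathbb R^{d+1}$.

(i) Use this map for $[-1,1]^2$, and put $I_0=J(0)$. In period $m$, provide one process for each $\ell\in L_m$ that begins with $\tau_m$. Its input is $J(p(\ell^{(m-1)}))$ and its output is $J(p(\ell))$.

Equation (3) is automatic for $j=1$, and for $j=m+1$ it is equivalent to (2). By Theorem 5.2 and Lemma 6.1, the optimal value is zero and the optimal sequences of mixes are exactly the balanced sequences. Hence every approximate plan satisfies
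$$\sigma\sum_\ell\tilde P_e(\ell)\operatorname{sgn}\ell\ \ge\ \tfrac34-\tfrac12>0\qquad\text{for }e\in E_\sigma .$$
The signs of the rational numbers $\sum_\ell\tilde P_e(\ell)\operatorname{sgn}\ell$, with zero counted as positive, form a separator.

(ii) Let
$$R_m=\operatorname{conv}\bigl\{\bigl(p(\ell^{(m-1)}),\,p(\ell),\,\operatorname{sgn}\ell\bigr):\ell\in L_m\text{ begins with }\tau_m\bigr\}.$$
The outputs of $(R_m)$ are the sequences $v_m=\sum_\ell\mu_m(\ell)\operatorname{sgn}\ell$ with $(\mu_m)$ balanced. Apply Lemma 5.3. By Theorem 5.2, $R$ has a path from $z^0$, and every such path satisfies $\sigma\,v(z^{t_e})\ge\frac34$ for $e\in E_\sigma$.

Use the map $J$ for $Z$, and put $I_0=J(z^0)$. In every period, provide one process for each vertex $(z,z')$ of $R$, with input $J(z)$ and output $J(z')$. A sequence of mixes satisfies (3) exactly when the corresponding averages of vertices are the consecutive pairs $(z^{j-1},z^j)$ of a path from $z^0$. Thus the optimal value is zero, and every optimal solution gives such a path. On that path,
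$$v(z^j)=\sum_{(z,z')}P_j(z,z')\,v(z'),$$
where the sum is over the vertices of $R$. Since $|v(z')|\le1$, an approximate plan determines this number to within $\frac12$ for some optimal solution. Taking the signs of these estimates at $j=t_e$ gives a separator.

Finally, a computable optimal solution would give a computable approximate plan, and hence a computable separator. □

**Corollary 6.3.** *For either instance in Theorem 6.2, the following hold.*

(i) *Let any algorithm select a rational solution $y(N)\in X(N)$ for each horizon $N$. No algorithm, given $j$, always returns a horizon $N\ge j$ for which the $j$th mix of $y(N)$ is within $\ell_1$-distance $\frac12$ of an optimal $j$th mix.*

(ii) *From any approximate plan one can compute an optimal solution of every program (P) with reachability, whatever its state dimension.*

**Proof.** The two algorithms in (i) would together compute an approximate plan. Part (ii) follows from Theorem 6.2, Lemma 3.1 and Theorem 3.3. □

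Both instances satisfy the hypotheses of [13, Corollary 5.5], so nearest-point selections from their efficient sets do converge to an optimal solution. What is impossible is to decide in general when they have come close. Randomization does not help. The binary sequences from which a separator can be computed form a set of measure zero [5], so an algorithm that tosses fair coins produces an approximate plan with probability zero.

Three is the least possible number of goods in Theorem 6.2(i). With two goods, Lemma 6.1 and Theorem 4.2 give a computable optimal solution. Theorem 4.2 also covers the single-item model with backlogging of [13, Section 6], under the demand conditions used there to prove reachability, provided that the data are rational and computable and the convex costs are piecewise linear and uniformly bounded. The least state dimension at which a stationary program with reachability can lack a computable optimal solution lies between two and fourteen. We have not determined it.

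## Appendix

We prove Lemma 5.3 by making one polytope run a counter machine, which checks the inequalities of $R_1,R_2,\dots$ in turn. Representing alternatives by the convex hull of a union is a device of disjunctive programming [1]. Monniaux [11] also places the steps of a counter machine along a parabola, in a study of polyhedral invariants. Computations are encoded in a single polyhedral relation in the undecidability proofs for integer loops in [16, 17]. The simulation needed here must be exact over the reals and must carry real-valued choices, so we give it in full.

**Proof of Lemma 5.3.**

*Step 1: a finite alphabet.* Let $H=[-1,1]^5\times[-6,6]$. Write its points as $h=(x^-,x^+,v,g)$, with $x^\pm\in\mathbb R^2$. To each letter $a$ below we attach a rational polytope $T_a\subseteq H\times H$ of permitted changes of $h$.

- *next* replaces $h$ by $(x^+,x,v',0)$, for any $(x,v')\in[-1,1]^3$.
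- *add*$_d$, for $d\in\{-1,0,1\}^6$, replaces $g$ by $\frac12\bigl(g+d\cdot(1,x^-,x^+,v)\bigr)$.
- *check* requires $g\ge0$ and replaces $g$ by $0$.
- *blank* leaves $h$ unchanged.

The letters *add*$_d$ and *check* leave the other coordinates unchanged, and *add*$_d$ preserves $|g|\le6$.

Describe $R_m$ by inequalities $r\cdot(1,x^-,x^+,v)\ge0$ with $r\in\mathbb Z^6$. Expand $r=\sum_{i=0}^{L-1}2^id^i$ with $d^i\in\{-1,0,1\}^6$. Starting from $g=0$, the letters *add*$_{d^0},\dots,$ *add*$_{d^{L-1}}$ produce
$$g=2^{-L}\,r\cdot(1,x^-,x^+,v).$$
A following *check* therefore enforces the inequality and restores $g=0$.

Form an infinite word by writing, for $m=1,2,\dots$, the letter *next* followed by these blocks for all the inequalities of $R_m$. This word is computable. Apply it starting from $h=0$. Immediately after the $m$th *next* we have $h=(x_{m-1},x_m,v_m,0)$, where $x_0=0$ and $(x_m,v_m)$ is freely chosen. The ensuing blocks can be passed exactly when $(x_{m-1},x_m,v_m)\in R_m$. Thus the ways of following the entire word give exactly the outputs of $(R_m)$.

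*Step 2: a counter machine.* Two-counter machines simulate Turing machines step by step [10, Chapter 14]. Hence one such machine, started with zero counters, prints our word with some blanks inserted. We describe it as follows. It has finitely many labels $\lambda$, each of which inspects a counter $i(\lambda)\in\{1,2\}$. Put $f=0$ if that counter is zero, and $f=1$ otherwise. The pair $(\lambda,f)$ determines the next label $\lambda'$, the counter changes $\Delta_1,\Delta_2\in\{-1,0,1\}$, and the letter $a$ printed. The counters stay non-negative during the run.

*Step 3: the polytope.* Assign to the pairs $(\lambda,f)$ distinct points $\gamma(\lambda,f)$ of the form $(k,k^2)$, with $k$ an integer. Each is a vertex of their convex hull $\Lambda$. Let
$$Z=\Lambda\times[0,1]^2\times[0,1]^2\times[0,1]^2\times H\subset\mathbb R^{14},$$
with points $z=(\gamma,(u,w),\nu_1,\nu_2,h)$. We call $(u,w)$ the *timer*.

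Put $\psi(n)=(4^{-n},16^{-n})$. The configuration with label $\lambda$, counters $n_1,n_2$ and data $h$ is encoded by
$$\langle\lambda,n_1,n_2;h\rangle=\bigl(\gamma(\lambda,0),\ \psi(n_{i(\lambda)}),\ \psi(n_1),\ \psi(n_2),\ h\bigr).$$

For each $(\lambda,f)$ we define two rational polytopes of pairs $(z,z')\in Z\times Z$. The *waiting polytope* is given by
$$\gamma=\gamma(\lambda,f),\quad \gamma'=\gamma(\lambda,1),\quad (u',w')=(4u,16w),\quad \nu_1'=\nu_1,\quad\nu_2'=\nu_2,\quad h'=h .$$
On it $u\le\frac14$, because $u'\le1$. With $\lambda',\Delta_1,\Delta_2,a$ determined by $(\lambda,f)$, the *executing polytope* is given by
$$\gamma=\gamma(\lambda,f),\quad\gamma'=\gamma(\lambda',0),\quad (u,w)=(1,1),\quad (u',w')=\nu'_{i(\lambda')},$$
$$\nu_i'=\operatorname{diag}(4^{-\Delta_i},16^{-\Delta_i})\,\nu_i\quad(i=1,2),\qquad (h,h')\in T_a .$$
Let $R$ be the convex hull of all these polytopes.

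*Step 4: exactness.* Let $(\lambda,n_1,n_2)$ be a configuration of the run. Suppose the machine next prints $a$ and moves to $(\lambda',n_1',n_2')$, and put $n=n_{i(\lambda)}$. We claim that the points reachable from $\zeta^0=\langle\lambda,n_1,n_2;h\rangle$ in $n+1$ steps of $R$ are exactly the points
$$\langle\lambda',n_1',n_2';h'\rangle,\qquad (h,h')\in T_a .$$

Each such point is reached by $n$ waiting steps followed by one executing step. Indeed, after the waiting steps the timer is $(1,1)$, and $f=0$ exactly when $n=0$.

For the converse, let $\zeta^0,\dots,\zeta^{n+1}$ have consecutive pairs in $R$. Define the affine functions
$$V_\theta(z)=w-2\theta u+\theta^2,\qquad \Phi_\theta(z,z')=16V_\theta(z)-V_{4\theta}(z').$$
On every waiting polytope, $\Phi_\theta=0$. On every executing polytope, for $0\le\theta\le\frac14$,
$$\Phi_\theta=16-32\theta-w'+8\theta u'\ge7 .$$
Moreover, $V_1(z)\ge\frac12$ on waiting polytopes and $V_1(z)=0$ on executing polytopes. Hence $V_1(z)\ge0$ for all $(z,z')\in R$.

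Put $\theta_j=4^{j-n}$. Since $V_{\theta_0}(\zeta^0)=0$, telescoping gives
$$\sum_{j=0}^{n-1}16^{\,n-1-j}\,\Phi_{\theta_j}(\zeta^j,\zeta^{j+1})=-V_1(\zeta^n)\le0 .$$
Every term is non-negative, so every term is zero. For $j<n$, the pair $(\zeta^j,\zeta^{j+1})$ is therefore a convex combination of points of waiting polytopes only.

The $\gamma$-component of $\zeta^0$ is a vertex of $\Lambda$. All points with positive weight in the first combination must share it, so the first pair lies in a single waiting polytope. The $\gamma$-component of $\zeta^1$ is then a vertex too, and the argument repeats. Thus the first $n$ steps are the intended waiting steps, and $\zeta^n$ has $u=1$.

Since $u\le\frac14$ on waiting polytopes, the last pair is a combination of points of executing polytopes only. By the same vertex argument it lies in the intended one. This proves the claim.

Finally, let $z^0$ encode the initial configuration with $h=0$. By the claim and induction, the paths of $R$ from $z^0$ follow the run of the machine, and their $h$-components follow the printed word in all possible ways. Each machine step takes $n+1$ periods, where $n$ is the inspected counter, regardless of $h$. The period $t_m$ in which the $m$th *next* is executed can therefore be computed by running the machine. The lemma now follows from Step 1. □
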